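# Does Every Graph Have Labels on Which All Spectral Filters Fail?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Ma and Wang (2022) explain the failure of spectral Graph Neural Networks (GNNs) through the response efficiency of a filter on the labels. We ask whether every graph can be labelled so that all filters simultaneously have nearly the efficiency of the all-pass filter. We call the largest deviation from this ideal the *visibility* of the labels. It is at most of order $n$, and random labels have deviations of order $\sqrt n$. We determine the smallest visibility that can be guaranteed on every graph, up to a polylogarithmic factor. For class proportions $p_q$ bounded away from zero, it is $1+(\beta^2n)^{1/3}$, where $\beta=\max_q|1-2p_q|$. Thus two equal classes can always be hidden up to a polylogarithmic error, while every other fixed class profile has exponent exactly $1/3$. The upper bound follows from a new balancing theorem for quadratic forms.

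## 1 Introduction

A spectral GNN gains from the graph by amplifying the frequencies that carry the labels. Chen, Ma and Wang (2022) quantify this with several graph indicators: the response efficiency of a filter, the frequency distribution of a label, and the $k$-step interaction probabilities and homophily degrees. Their remedy for an inefficient filter is to learn a better filter, or a bank of filters, from the data.

This remedy requires that a better filter exists. If the labels put equal energy on all frequency components, every filter is exactly as efficient as the all-pass filter, which ignores the graph. But labels are discrete, and a graph may have arbitrary-looking eigenvectors. So we ask: *does every graph admit labels that are nearly invisible to all filters at once?* And if some signal must remain, *how much?*

For random labels, the energy in a frequency band can miss its ideal value by order $\sqrt n$. We show that much better labels exist, and that the answer depends on the class sizes.

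1. **Two equal classes can be hidden on every graph.** There is a bisection whose label difference has, in every frequency band, energy equal to the number of eigenvalues in the band up to $O(\log^{10}n)$.
2. **No other fixed class profile has this property.** For unequal classes, or for three or more classes, some connected graph forces a deviation of order $n^{1/3}$ on every labelling.
3. **The exponent $1/3$ is sharp.** Up to logarithms, the bounds also match throughout the transition between the two regimes.

Sect. 2 reviews earlier work and Sect. 3 states the main theorems. Sect. 4 translates them into the graph indicators. Sect. 5 treats filter banks and explains the construction. The paper is theoretical, and the proofs of the theorems are in the Appendix.

## 2 Related Work

We take the definitions of the graph indicators from Chen, Ma and Wang (2022), but use none of their error bounds. Platonov et al. (2022) study the value that a homophily measure should take when edges are independent of labels. Jahn et al. (2026) observe that spectral aggregation cannot improve the signal-to-noise ratio when label energy is spread like noise. Our question is how closely actual labels on a prescribed graph can reach that situation.

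The closest mathematical results concern flat vectors. Idel and Wolf (2015) show by symplectic topology that, in any orthonormal basis, some vector of *complex* phases has all its coefficients of modulus one. For real signs this fails already in dimension two. The Komlós theorem of Guo, Fang and Lu (2026), simplified by Karingula and Lovett (2026), gives a sign vector with bounded coefficients. That is sharper than our result as an upper bound on one coefficient, but it allows the energy of a band to be off by order $n$. For the Fourier basis, flat (Balister et al., 2020) and ultraflat (OpenAI, 2026) Littlewood polynomials give two-sided pointwise bounds. The latter, as stated, give band errors $o(n)$. For general graphs or bases, we know of no earlier bound on all band errors below the order $\sqrt n$ of random signs.

Our construction uses the random-walk approach to discrepancy of Bansal (2010) and Lovett and Meka (2015). Choosing a covariance at each step and blocking dangerous constraints follows Bansal, Dadush and Garg (2019). These works treat linear constraints, which are martingales along the walk. Quadratic constraints also have a drift, and our main technical contribution is a way to cancel it.

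## 3 Theoretical Analysis of Label Visibility

### 3.1 Problem Formulation

**Notations.** The graph $\mathcal G_n$ is undirected, with $n$ nodes and a loop at each node. Its adjacency and degree matrices are $A$ and $D$. Put $\tilde A=D^{-1/2}AD^{-1/2}$ and $\tilde L=I-\tilde A$. The eigenvalues of $\tilde L$ are $\lambda_0\le\dots\le\lambda_{n-1}$, with orthonormal eigenvectors $\mathbf u_i$. A filter is any function $g:[0,2]\to\mathbb R$, and its variation is
$$V(g)=\sum_{i=1}^{n-1}|g(\lambda_i)-g(\lambda_{i-1})|.$$
A monotone filter with values in $[0,1]$ has $V(g)\le1$. A polynomial of order $d$ with values in $[0,1]$ has $V(g)\le d$.

Fix $K\ge2$ class sizes $R_0,\dots,R_{K-1}$ with sum $n$, and put $p_q=R_q/n$. We assume $p_q\ge\rho>0$, so $K\le1/\rho$. Positive constants $c,C$ depend only on $\rho$. A *labelling* is a one-hot matrix $Y\in\mathbb R^{n\times K}$ with exactly these class sizes. Define
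$$\bar Y=Y-\mathbf 1p^\top,\qquad \Sigma=\operatorname{diag}(p)-pp^\top,\qquad \beta=\max_q|1-2p_q|,\qquad \Lambda=1+(\beta^2n)^{1/3}.$$
The columns of $Y$ and $\bar Y$ are $\mathbf y_q$ and $\bar{\mathbf y}_q$, and $\bar Y^\top\bar Y=n\Sigma$. Note that $\beta=0$ only for two equal classes, and $\beta\ge1/3$ when $K\ge3$.

### 3.2 Label Visibility

The response efficiency of $g$ on a signal $\mathbf x$ is
$$\mu_g(\mathbf x)=\frac{\mathbf x^\top g(\tilde L)\mathbf x}{\|\mathbf x\|^2\operatorname{tr}g(\tilde L)}.$$
The all-pass filter has efficiency $1/n$ on every signal.

**Definition 3.1 (Visibility).** The excess response of $g$ on $Y$, and the visibility of $Y$, are
$$\mathcal E_Y(g)=\bar Y^\top g(\tilde L)\bar Y-\big(\operatorname{tr}g(\tilde L)\big)\Sigma,\qquad \operatorname{vis}(Y)=\sup_{V(g)\le1}\ \max_{q,q'}|\mathcal E_Y(g)_{qq'}|.$$

The subtracted term is the expected response for independent labels with law $p$. On the diagonal, the excess response compares $g$ with the all-pass filter:
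$$\mathcal E_Y(g)_{qq}=\Sigma_{qq}\operatorname{tr}g(\tilde L)\,\big(n\mu_g(\bar{\mathbf y}_q)-1\big).\tag{1}$$

Random labels leave an excess of order $\sqrt n$ even for a first-order filter. Indeed, on a $d$-regular graph (loops counted), a uniform sign vector $\mathbf s$ has $\operatorname{Var}(\mathbf s^\top\tilde A\mathbf s)=2n(d-1)/d^2$.

**Theorem 3.2 (Upper bound).** *Every graph $\mathcal G_n$ has a labelling with $\operatorname{vis}(Y)\le C\Lambda\log^{10}n$.*

**Theorem 3.3 (Lower bound).** *There is a connected unweighted graph $\mathcal G_n$ on which every labelling has $\operatorname{vis}(Y)\ge c\Lambda$.*

The proofs are in Appendices A.1 and A.2. For $K=2$ we have $\Lambda=1+(|R_0-R_1|^2/n)^{1/3}$, so the transition begins when the class sizes differ by about $\sqrt n$.

**Remark 3.4.** The proof of Theorem 3.2 uses only orthonormality. For even $n$ and any ordered orthonormal basis of $\mathbb R^n$, it gives $\mathbf s\in\{\pm1\}^n$ with zero sum and
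$$\max_{j\le n}\Big|\sum_{i<j}\langle\mathbf u_i,\mathbf s\rangle^2-j\Big|\le C\log^{10}n .$$
This is an approximate real counterpart of the theorem of Idel and Wolf.

## 4 Consequences for Graph Indicators

In this section, $Y$ is the labelling of Theorem 3.2. For two equal classes, the label difference $\Delta\mathbf y=\mathbf y_0-\mathbf y_1$ equals $2\bar{\mathbf y}_0$. Hence, for all filters $g$,
$$\big|\Delta\mathbf y^\top g(\tilde L)\Delta\mathbf y-\operatorname{tr}g(\tilde L)\big|\le C\,V(g)\log^{10}n.\tag{2}$$

### 4.1 Spatial Graph Indicators

With $R=Y^\top Y$, the $k$-step symmetric interaction probability is $\tilde\Pi^k=R^{-1/2}Y^\top\tilde A^kYR^{-1/2}$. For two classes, the $k$-homophily degree is $\mathcal H_k=\frac1n\Delta\mathbf y^\top\tilde A^k\Delta\mathbf y$. Let $r_k=\frac1n\operatorname{tr}\tilde A^k$ be the average $k$-step return probability.

**Corollary 4.1.** *The following hold for all $k\ge1$ simultaneously.*

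1. *For two equal classes on any graph, $|\mathcal H_k-r_k|\le Cn^{-1}\log^{10}n$.*
2. *For any class sizes on a regular graph, $\tilde\Pi^k$ is within $C\Lambda n^{-1}\log^{10}n$, entrywise, of $r_kI+(1-r_k)\sqrt p\sqrt p^{\,\top}$.*

*Proof.* The filter $(1-\lambda)^k$ has variation at most $2$, so (2) gives the first claim. On a regular graph, $Y^\top\tilde A^kY=\bar Y^\top\tilde A^k\bar Y+npp^\top$, which gives the second. ∎

### 4.2 Spectral Graph Indicators

**Corollary 4.2.** *For two equal classes and every interval $\mathcal I\subseteq[0,2]$,*
$$\Big|\sum_{\lambda_i\in\mathcal I}\langle\mathbf u_i,\Delta\mathbf y\rangle^2-\#\{i:\lambda_i\in\mathcal I\}\Big|\le C\log^{10}n .$$
*For any class sizes, every class $q$, and every filter with $\operatorname{tr}g(\tilde L)>0$,*
$$|n\mu_g(\bar{\mathbf y}_q)-1|\le \frac{C\Lambda V(g)\log^{10}n}{\operatorname{tr}g(\tilde L)} .$$

*Proof.* Apply (2) to the indicator of $\mathcal I$. The second claim follows from (1). ∎

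So the frequency distribution of $\Delta\mathbf y$ is within Kolmogorov distance $O(n^{-1}\log^{10}n)$ of the eigenvalue distribution of the graph.

## 5 Analysis of Graph Filters

### 5.1 Applied to Filter Banks

Low visibility also limits prediction from noisy inputs. Let $\mathbf x_q=\bar{\mathbf y}_q+\sigma\boldsymbol\xi_q$, where $\boldsymbol\xi_q$ has mean zero and identity covariance. Give each class its own filter $g_q$ with values in $[0,1]$. The filters may depend on the graph and the labels.

**Proposition 5.1 (Filter bank).** *Every labelling satisfies*
$$\sum_q\mathbb E\|g_q(\tilde L)\mathbf x_q-\bar{\mathbf y}_q\|^2\ \ge\ \sum_q\frac{n\sigma^2\Sigma_{qq}}{\sigma^2+\Sigma_{qq}}-2\operatorname{vis}(Y)\sum_qV(g_q).$$
*The first sum on the right is the error of the best constant filters.*

*Proof.* The error for class $q$ equals
$$\sum_i\big[\Sigma_{qq}(1-g_q(\lambda_i))^2+\sigma^2g_q(\lambda_i)^2\big]+\mathcal E_Y\big((1-g_q)^2\big)_{qq}.$$
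Minimize each bracket and use $V((1-g_q)^2)\le2V(g_q)$. ∎

For two equal classes and fixed $\sigma>0$, ignoring the graph gives error of order $n$. On the labels of Theorem 3.2, filters of bounded variation reduce it by only $O(\log^{10}n)$.

### 5.2 A Strategy for Label Design

The class sizes enter through one identity. Each row $z$ of $\bar Y$, written as a column vector, satisfies
$$zz^\top=\Sigma+\Gamma(z),\qquad \Gamma(z)=\operatorname{diag}(z)-zp^\top-pz^\top.\tag{3}$$
The linear term $\Gamma$ vanishes for two equal classes. Otherwise the energy of a band can detect the class counts in a group of nodes. Keeping those counts accurate then removes too much energy from another band. This conflict gives Theorem 3.3.

For the upper bound, we balance quadratic and linear terms together. Let $\mathcal X$ be the space of $n\times K$ matrices with zero row sums, with the Frobenius inner product. Let $J_S$ be the projection of $\mathcal X$ that keeps the rows in $S$, and write $J_v=J_{\{v\}}$. A symmetric operator $B$ on $\mathcal X$ is *hollow* if $J_vBJ_v=0$ for every node $v$.

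**Theorem 5.2 (Quadratic balancing).** *Let $m\le n^2$. Suppose that hollow operators $B_1,\dots,B_m$ and vectors $b_1,\dots,b_m\in\mathcal X$ satisfy*
$$\Big\|\sum_i\alpha_iB_i\Big\|\le\|\alpha\|_\infty\ \ \text{for all }\alpha\in\mathbb R^m,\qquad \sum_i\|J_vb_i\|^2\le\beta^2\ \ \text{for all }v.\tag{4}$$
*Put $F_i(x)=\langle x,B_ix\rangle+2\langle b_i,x\rangle$. Then some labelling has $\max_i|F_i(\bar Y)|\le C\Lambda\log^8n$.*

The proof is in Appendix A.3. We round fractional labels by a random walk that avoids the largest gradients of the $F_i$. Avoiding them correlates the nodes and creates a drift. To cancel it, we split the nodes in advance into random levels, and use the next level as a reserve while rounding the current one. Lemma A.3 shows that a large drift can always be cancelled by a very small motion of the reserve.

## 6 Conclusion

The smallest visibility that can be guaranteed on every graph is $1+(\beta^2n)^{1/3}$, up to a factor $O(\log^{10}n)$. The result is asymptotic, and we have not optimized the logarithmic factor. We do not know whether two equal classes can always be given bounded visibility.

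## A Proofs of the Theorems

Write $\ell=\log n$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $s_k(\cdot)$ is the $k$-th largest singular value. The quantities bounded in Theorems 3.2 and 5.2 are always $O(n)$, so in those proofs we assume that $n$ is large in terms of $\rho$.

### A.1 Proof of Theorem 3.2

We deduce it from Theorem 5.2. Consider the dyadic intervals $\mathcal I$ contained in $\{0,\dots,n-1\}$. There are at most $2n$ of them. Each index lies in at most $2\ell$ of them, and each prefix $[0,j)$ is a disjoint union of at most $2\ell$.

Put $P_{\mathcal I}=\sum_{i\in\mathcal I}\mathbf u_i\mathbf u_i^\top$, and let $P^\circ_{\mathcal I}$ be this matrix with its diagonal set to zero. For $x\in\mathcal X$ with rows $x_v$, define
$$F_{\mathcal I,q,q'}(x)=\frac1{4K^2\ell}\Big[x^\top P_{\mathcal I}^\circ x+\sum_v(P_{\mathcal I})_{vv}\Gamma(x_v)\Big]_{qq'}.$$
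There are at most $2nK^2\le n^2$ such functions, and their quadratic parts are hollow.

We check (4). We have $\|\sum_{\mathcal I}\alpha_{\mathcal I}P_{\mathcal I}\|\le2\ell\|\alpha\|_\infty$, and deleting the diagonal at most doubles the norm. Also $|(x^\top Mx)_{qq'}|\le\|M\|\|x\|_F^2$. Summing over the $K^2$ pairs $(q,q')$ gives the first condition.

For the second, we claim $|\Gamma(z)_{qq'}|\le9\beta\|z\|$ whenever $z$ has zero sum. If $K\ge3$, this follows from $|\Gamma(z)_{qq'}|\le3\|z\|$ and $\beta\ge1/3$. If $K=2$ and $z=(t,-t)$, every entry of $\Gamma(z)$ is $\pm(1-2p_0)t$. Since $\sum_{\mathcal I}(P_{\mathcal I})_{vv}^2\le2\ell$, we get
$$\sum_i\|J_vb_i\|^2\le \frac{K^2\cdot2\ell\,(9\beta/2)^2}{(4K^2\ell)^2}\le\beta^2 .$$

By (3), the bracket at $x=\bar Y$ equals $\bar Y^\top P_{\mathcal I}\bar Y-|\mathcal I|\Sigma$. Theorem 5.2 makes all its entries $O(\Lambda\ell^9)$. Hence all entries of $\bar Y^\top P_{[0,j)}\bar Y-j\Sigma$ are $O(\Lambda\ell^{10})$. Summation by parts and $\bar Y^\top\bar Y=n\Sigma$ give
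$$\mathcal E_Y(g)=-\sum_{j=1}^{n-1}\big(g(\lambda_j)-g(\lambda_{j-1})\big)\big(\bar Y^\top P_{[0,j)}\bar Y-j\Sigma\big),$$
which proves the theorem. ∎

### A.2 Proof of Theorem 3.3

Choose $q$ with $|1-2p_q|=\beta$. Put $\mathbf z=\bar{\mathbf y}_q$ and $\sigma^2=p_q(1-p_q)\in[\rho/2,1/4]$. Let $k=\lfloor(\beta^2n/10)^{1/3}\rfloor$.

If $k\le1$, then $\Lambda<6$. On the complete graph, the filter $g=\mathbf 1_{\{0\}}$ has $V(g)=1$ and $\mathcal E_Y(g)=-\Sigma$. So $\operatorname{vis}(Y)\ge\sigma^2\ge c\Lambda$.

Now let $k\ge2$, so that $\Lambda\le4k$. Take the complete $k$-partite graph, with loops added. Its parts $N_j$ have sizes $n_j=\lceil n/(2k)\rceil+j$ for $1\le j<k$, and $N_k$ contains the remaining nodes. Since $k^2\le n/2$, we have $n_k\ge n/(2k)+k>n_j$ for $j<k$. Thus the sizes are distinct and at least $\max\{2,n/(2k)\}$.

Let $\mathcal U_j$ be the space of zero-sum vectors supported on $N_j$. On it, $\tilde A$ acts as the scalar $1/(n-n_j+1)$. These $k$ scalars are distinct and lie in $(0,1)$.

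The orthogonal complement $\mathcal U$ of all the $\mathcal U_j$ consists of the vectors $f=\sum_jf_j\mathbf 1_{N_j}$. It is invariant under $A$ and $D$, and on it
$$f^\top Af=\Big(\sum_jn_jf_j\Big)^2-\sum_jn_j(n_j-1)f_j^2 .$$
This form is negative definite on a hyperplane. So $\tilde A|_{\mathcal U}$ has $k-1$ negative eigenvalues, besides the eigenvalue $1$ of $D^{1/2}\mathbf 1$.

It follows that the projections onto $\mathcal U,\mathcal U_1,\dots,\mathcal U_k$ are all filters of variation $2$. The first is $1-\mathbf 1_{(0,1)}$, and the others are indicators of single frequencies.

Suppose $\operatorname{vis}(Y)\le k\sigma^2/4$, and put $t_j=\sum_{v\in N_j}z_v$. The filter for $\mathcal U$ gives
$$\frac{k\sigma^2}2\le\sum_j\frac{t_j^2}{n_j}\le\frac{3k\sigma^2}2.\tag{5}$$
By (3), $z_v^2=\sigma^2+(1-2p_q)z_v$. So the filter for $\mathcal U_j$ gives
$$\Big|\sigma^2+(1-2p_q)t_j-\frac{t_j^2}{n_j}\Big|\le\frac{k\sigma^2}2 .$$
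With the upper bound in (5), this implies $\beta|t_j|\le3k\sigma^2$. The lower bound in (5) then yields
$$\frac{k\sigma^2}2\le k\cdot\frac{2k}n\cdot\frac{9k^2\sigma^4}{\beta^2}.$$
So $\beta^2n\le36\sigma^2k^3\le9k^3$, contradicting the choice of $k$. Therefore $\operatorname{vis}(Y)>k\sigma^2/4\ge c\Lambda$. ∎

### A.3 Proof of Theorem 5.2

We need some notation and four lemmas. Put $\mathbb B=\{\alpha:\|\alpha\|_1\le1\}$, $B_\alpha=\sum_i\alpha_iB_i$ and $B_\alpha^S=J_SB_\alpha J_S$. Averaging $B_\alpha^2$ over sign vectors $\alpha$ and using (4) gives
$$\sum_iB_i^2\preceq I.\tag{6}$$
Set $\varepsilon=a^2\ell^{-10}$, where the constant $a\in(0,1)$ is chosen later. The constants $c_1$ and $C_2$ below do not depend on $a$.

**Cells.** For an integer $k\ge1$, round each coordinate of $\alpha\in\mathbb B$ towards zero to a multiple of $\ell^2/k$. The points with the same rounding form a *$k$-cell*. There are at most $(2m+1)^{k/\ell^2}\le e^{3k/\ell}$ such cells. By (4), two points in one $k$-cell satisfy
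$$\|B_\alpha-B_{\alpha'}\|\le2\ell^2/k.\tag{7}$$

**Frames.** A *frame on $S$ with $k$ columns*, where $1\le k\le nK$, is a linear map $Z:\mathbb R^k\to\mathcal X$ with $ZZ^\top\preceq J_S$. For $\alpha\in\mathbb B$ define
$$\operatorname{gain}_\alpha(Z)=k\,\lambda_{\min}(-Z^\top B_\alpha Z),\qquad \operatorname{load}(Z)=\max_v\|J_vZ\|_F^2 .$$
The gain is at most $k$. By (7), the gain of a frame with at most $k$ columns changes by at most $2\ell^2$ as $\alpha$ moves within a $k$-cell.

Call a random vector $\xi$ *$\sigma^2$-subgaussian* if $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. The first lemma is a form of the inequality of Hsu, Kakade and Zhang (2012).

**Lemma A.1.** *If $\xi$ is $\sigma^2$-subgaussian and $0\preceq M\preceq bI$, then for $t>0$,*
$$\Pr\big[\xi^\top M\xi>\sigma^2(2\operatorname{tr}M+4bt)\big]\le e^{-t}.$$

*Proof.* For an independent standard Gaussian vector $\omega$,
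$$\mathbb Ee^{\xi^\top M\xi/(4\sigma^2b)}=\mathbb Ee^{\langle M^{1/2}\omega,\xi\rangle/\sqrt{2\sigma^2b}}\le\mathbb Ee^{\omega^\top M\omega/(4b)}=\det\Big(I-\frac M{2b}\Big)^{-1/2}\le e^{\operatorname{tr}M/(2b)}.$$
Apply Markov's inequality. ∎

**Lemma A.2.** *If $0\preceq G\preceq J_S$ and $\theta=-\operatorname{tr}(B_\alpha G)>0$, then some frame $Z$ on $S$ has $ZZ^\top\preceq G$ and $\operatorname{gain}_\alpha(Z)\ge\theta/(2\ell)$.*

*Proof.* The positive eigenvalues $\tau_1\ge\tau_2\ge\dots$ of $-G^{1/2}B_\alpha G^{1/2}$ sum to at least $\theta$. Since $\sum_{k\le nK}1/k\le2\ell$, some $k$ has $k\tau_k\ge\theta/(2\ell)$. Take $Z=G^{1/2}O$, where the columns of $O$ are the first $k$ orthonormal eigenvectors. ∎

The next lemma transfers a drift to a random reserve.

**Lemma A.3.** *There is a constant $c_1\in(0,1]$ with the following property. Fix a set $U$ of nodes, and put each of them in $W$ independently with probability $1/4$. With probability at least $1-1/n$, the following holds for all $\alpha\in\mathbb B$ and all $G$ simultaneously. If*
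$$0\preceq G\preceq J_U,\qquad\max_v\operatorname{tr}(J_vG)\le2\varepsilon,\qquad\theta=-\operatorname{tr}(B_\alpha G)\ge\ell^5,\tag{8}$$
*then some frame $Z$ on $W$ has $\operatorname{gain}_\alpha(Z)\ge2c_1\theta/\ell$ and $\operatorname{load}(Z)\le Ka\ell^{-3}$.*

*Proof.* Write $\nu=\nu(\alpha)=\|B^U_\alpha\|_*$. Step 1 will handle large $\nu$, and Step 2 small $\nu$.

*Step 1: singular values survive sampling.* Write $W=W'\cup W''$, where $W'$ and $W''$ are independent samples of $U$ with density $1-\sqrt3/2>1/8$.

Fix an operator $M=J_UM$ with $s_k(M)>0$. Then $MM^\top\succeq s_k(M)^2P$ for some rank-$k$ projection $P\preceq J_U$. The variable $\operatorname{tr}(J_{W'}P)$ is a sum of independent terms in $[0,K]$, with mean at least $k/8$. By Chernoff's bound, it is at least $k/16$ with probability at least $1-e^{-k/(64K)}$. In that case $J_{W'}PJ_{W'}$, which has rank at most $k$ and norm at most $1$, has at least $k/32$ eigenvalues that are at least $1/32$. Thus
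$$s_{\lceil k/32\rceil}(J_{W'}M)\ge s_k(M)/\sqrt{32}.$$

Apply this to $M=B^U_\alpha$, and then to $(J_{W'}M)^\top$ with the sample $W''$. Since $J_{W'}B_\alpha J_{W''}$ is a submatrix of $B_\alpha^W$, we obtain $s_{\lceil k/1024\rceil}(B^W_\alpha)\ge s_k(B^U_\alpha)/32$ with probability at least $1-2e^{-ck}$.

Take a union bound over $k\ge\ell^2$ and one point in each $k$-cell, and use (7). With probability at least $1-1/(2n)$,
$$s_{\lceil k/1024\rceil}(B^W_\alpha)\ge\frac{s_k(B^U_\alpha)}{32}-\frac{4\ell^2}k\qquad\text{for all }\alpha\in\mathbb B,\ k\ge\ell^2 .$$

Assume this event and let $\nu\ge\ell^5$. Some $k$ has $ks_k(B_\alpha^U)\ge\nu/(2\ell)$, and this $k$ is at least $\ell^2$. Hence $\|B_\alpha^W\|_*\ge c\nu/\ell$. Being hollow, $B^W_\alpha$ has trace zero, so its negative eigenvalues carry half of its nuclear norm. Apply Lemma A.2 to the projection onto their eigenvectors. We conclude:

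**(a)** If $\nu(\alpha)\ge\ell^5$, some frame on $W$ has gain at least $c\nu(\alpha)/\ell^2$ for $\alpha$, and load at most $K$.

*Step 2: frames of small load survive sampling.* Call $(\alpha,Z)$ *admissible* if $Z$ is a frame on $U$ with load at most $2\varepsilon$ and
$$\gamma:=\operatorname{gain}_\alpha(Z)\ge\max\{\ell^3,\ 280\sqrt\varepsilon\,\nu(\alpha)\}.$$
Fix an admissible pair with $k$ columns. Split $B_\alpha^U=B'+B''$ spectrally, where $B'$ keeps the $\lfloor k/8\rfloor$ eigenvalues of largest modulus. Then $\|B''\|\le8\nu/k$ and $\|B''\|_*\le\nu$.

Write $4J_W=J_U+\Xi$, where $\Xi=\sum_{v\in U}\xi_vJ_v$. The $\xi_v\in\{-1,3\}$ are independent and centred, so $\xi$ is $4$-subgaussian. The quantity $f^2=\||B''|^{1/2}\Xi Z\|_F^2$ is a positive semidefinite quadratic form in $\xi$. Its trace is
$$\sum_v\||B''|^{1/2}J_vZ\|_F^2\le2\varepsilon\sum_v\operatorname{tr}(J_v|B''|)\le2\varepsilon\nu,$$
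and its norm is at most $2\varepsilon\|B''\|\le16\varepsilon\nu/k$. By Lemma A.1, $f\le17\sqrt{\varepsilon\nu}$ with probability at least $1-e^{-k}$.

On this event, write
$$16Z^\top B^W_\alpha Z-Z^\top B_\alpha Z=\Delta'+\Delta'',$$
where the two terms come from $B'$ and $B''$. Then $\operatorname{rank}\Delta'\le k/4$. Expanding $4J_WZ=Z+\Xi Z$ and using $\||B''|^{1/2}Z\|_F^2\le\nu$, we get
$$\|\Delta''\|_*\le2f\sqrt\nu+f^2\le35\sqrt\varepsilon\,\nu\le\gamma/8 .$$
So at most $k/4$ eigenvalues of $\Delta''$ exceed $\gamma/(2k)$. Hence there is a subspace of dimension at least $k/2$ on which the form $16Z^\top B_\alpha^WZ$ is at most $-\gamma/(2k)$ on unit vectors. If the columns of $O$ are an orthonormal basis of it, then $J_WZO$ is a frame on $W$ with gain at least $\gamma/64$ and load at most $2\varepsilon$.

To make this uniform, consider for each $k$ and each $k$-cell the admissible pairs with $k$ columns and $\alpha$ in the cell. If there are any, choose one whose gain is at least half the supremum. These choices do not depend on $W$. The argument above succeeds for all chosen pairs except with probability $\sum_{k\ge\ell^3}e^{3k/\ell-k}\le1/(2n)$. On this event, (7) gives:

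**(b)** For every admissible pair $(\alpha,Z)$ with gain $\gamma$, some frame on $W$ has gain at least $\gamma/128-2\ell^2\ge\gamma/200$ for $\alpha$, and load at most $2\varepsilon$.

*Step 3: combining the cases.* Assume (8), so that $\nu\ge\theta\ge\ell^5$. Lemma A.2 gives a frame on $U$ with load at most $2\varepsilon$ and gain $\gamma\ge\theta/(2\ell)\ge\ell^3$. If this pair is admissible, (b) finishes the proof.

Otherwise $\sqrt\varepsilon\,\nu>\theta/(560\ell)$. Multiply the frame from (a) by $(\ell^2\sqrt\varepsilon)^{1/2}\le1$. Its gain is then at least $c\sqrt\varepsilon\,\nu\ge c\theta/(560\ell)$, and its load is at most $K\ell^2\sqrt\varepsilon=Ka\ell^{-3}$. ∎

**Levels.** Independently give each node level $r\ge1$ with probability $2^{-r}$. Let $S_r$ be the set of nodes of level $r$, and put $U_r=\bigcup_{s\ge r}S_s$ and $r_*=\lceil3\ell\rceil$. Given $U_r$, the set $S_{r+1}$ is a sample of $U_r$ with density $1/4$. Also $\Pr[U_{r_*+1}\neq\emptyset]\le n2^{-3\ell}\le1/n$. We may therefore fix levels such that $U_{r_*+1}=\emptyset$ and the conclusion of Lemma A.3 holds for $(U,W)=(U_r,S_{r+1})$ for every $r\le r_*$.

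**Library.** For each $r\le r_*$, each $k\le nK$ and each $k$-cell, fix a point $\alpha$ of the cell. Among the frames on $S_{r+1}$ with $k$ columns and load at most $Ka\ell^{-3}$, choose one that maximizes $\operatorname{gain}_\alpha$, and put it in the *library*. By (7), replacing the frame of Lemma A.3 by the corresponding library frame loses at most $4\ell^2$ in gain. Hence:

**(L)** If (8) holds with $U=U_r$, some library frame on $S_{r+1}$ has gain at least $c_1\theta/\ell$ for $\alpha$, and load at most $Ka\ell^{-3}$.

For each node $v$, also add a frame with $K-1$ columns and $ZZ^\top=J_v$. The library has at most $2ne^k$ frames with $k$ columns.

Put $C_2=38\cdot68/c_1$. Call $x\in\mathcal X$ *regular* if
$$\sum_i\|Z^\top B_ix\|^2\le C_2\ell^3k$$
for every $k$ and every library frame $Z$ with $k$ columns. Write $w_i=B_ix+b_i=\frac12\nabla F_i(x)$. At a regular point, (4) gives a constant $C_3$ such that, for every node $v$ and every such frame,
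$$\sum_i\|J_vw_i\|^2\le C_3\ell^3,\qquad\sum_i\|Z^\top w_i\|^2\le C_3\ell^3k+2\Lambda^3.\tag{9}$$
Finally, define $\chi_q\in\mathcal X$ by $\langle\chi_q,x\rangle=\sum_vx_{vq}$. These vectors track the class sizes, and $\|J_v\chi_q\|\le1$.

**Lemma A.4.** *Let $x$ be regular, $\alpha\in\mathbb B$ and $\emptyset\ne\mathcal A\subseteq S_r$. For each $v\in\mathcal A$, let $d_v$ be a unit vector in the range of $J_v$. Then there is $Q=Q_1+Q_2$ such that:*

1. *$0\preceq Q_1\preceq\sum_{v\in\mathcal A}d_vd_v^\top$ and $\operatorname{tr}Q_1\ge|\mathcal A|/4$;*
2. *$0\preceq Q_2\preceq(2\ell/c_1)J_{S_{r+1}}$ and $\operatorname{tr}(J_vQ_2)\le2Ka/(c_1\ell^2)$ for all $v$;*
3. *$\operatorname{tr}(B_\alpha Q)\le\Lambda\ell^5$;*
4. *$\langle w_i,Qw_i\rangle\le C\Lambda^2\ell^{13}$ and $\langle\chi_q,Q\chi_q\rangle\le C\ell^{10}$ for all $i,q$.*

*Proof.* Put $N=|\mathcal A|$, and $T_S=\sum_{v\in S}d_vd_v^\top$ for $S\subseteq\mathcal A$. Each $T_S$ is a projection, and hollowness gives $\operatorname{tr}(B_\alpha T_S)=0$. If $N<2K/\varepsilon=O(\ell^{10})$, then $Q_1=T_{\mathcal A}$ and $Q_2=0$ satisfy all four properties, by (9). So assume $N\ge2K/\varepsilon$.

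*Construction of $Q_1$.* Call the following vectors *blocked*: all $\chi_q$, and all $w_i$ with $\|J_{\mathcal A}w_i\|^2>2C_3\ell^3/\varepsilon$. By (9), there are at most $K+\varepsilon N/2\le\varepsilon N$ of them.

For $S\subseteq\mathcal A$ with $|S|\ge N/2$, let $G_S$ be the projection onto the span of the vectors $T_Sw$ with $w$ blocked. Then $T_S-G_S$ is a projection of rank at least $N/4$ that annihilates every blocked vector.

For any probability vector $\pi$ on $\mathcal A$, the set $S=\{v:\pi_v\le2/N\}$ has size at least $N/2$, and
$$\sum_v\pi_v\operatorname{tr}(J_vG_S)\le\frac2N\operatorname{tr}G_S\le2\varepsilon .$$
By the minimax theorem, there is a distribution over sets $S$ of size at least $N/2$ such that $G=\mathbb EG_S$ has $\operatorname{tr}(J_vG)\le2\varepsilon$ for all $v$.

Put $Q_1=\mathbb E(T_S-G_S)$. It satisfies property 1. It annihilates the blocked vectors, and every other $w_i$ has $\langle w_i,Q_1w_i\rangle\le2C_3\ell^3/\varepsilon\le C\ell^{13}$. Its drift is
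$$\theta:=\operatorname{tr}(B_\alpha Q_1)=-\operatorname{tr}(B_\alpha G).$$
If $\theta\le\Lambda\ell^5$, take $Q_2=0$.

*Construction of $Q_2$.* Otherwise (8) holds with $U=U_r$. Let $Z$ be the frame given by (L). Its number of columns satisfies $k\ge c_1\theta/\ell\ge c_1\Lambda\ell^4\ge4K$. By (9), at most $k/4$ indices $i$ have
$$\|Z^\top w_i\|^2>4C_3\ell^3+8\Lambda^3/k .$$
Let $P$ be the projection of $\mathbb R^k$ onto the orthogonal complement of these vectors $Z^\top w_i$ and of all $Z^\top\chi_q$. Its rank is at least $k/2$.

Put $Q_2=(2\ell/c_1)ZPZ^\top$. Property 2 follows from (L). Moreover,
$$\operatorname{tr}(B_\alpha Q_2)\le-\frac{2\ell}{c_1}\cdot\frac k2\cdot\frac{c_1\theta}{\ell k}=-\theta,$$
which gives property 3. Finally, $Q_2\chi_q=0$ and
$$\langle w_i,Q_2w_i\rangle\le C\ell(\ell^3+\Lambda^3/k)\le C(\ell^4+\Lambda^2),$$
which gives property 4. ∎

**Proof of Theorem 5.2.**

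*The walk.* Put $h=n^{-2}$, $T=\lceil16\ell/h^2\rceil$ and $\eta=1/(\Lambda\ell^7)$. Start at $x=0$ and run phases $r=1,\dots,r_*$, each with $T$ steps. There are at most $n^5$ steps in total, and $Th^2\le17\ell$.

In phase $r$, a node $v\in S_r$ is *alive* if $p+x_v$ has two entries $q\neq q'$ that exceed $1/n$. For such a node, let $d_v$ have row $v$ equal to $(e_q-e_{q'})/\sqrt2$ and all other rows zero. Let $\mathcal A$ be the set of alive nodes, and put
$$\alpha_i=\frac{\sinh(\eta F_i(x))}{\sum_j\cosh(\eta F_j(x))},$$
so that $\alpha\in\mathbb B$. Take $Q$ from Lemma A.4, or $Q=0$ if $\mathcal A$ is empty. Move to $x+h\zeta$, where $\zeta=Q^{1/2}\omega$ and $\omega$ has independent uniform signs in an orthonormal basis of $\mathcal X$.

The walk *aborts* if the new point is not regular, or if $|x_{vq}|>\rho/2$ for some $v\in S_{r+1}$ and some $q$. After an abort, we take $Q=0$ at every step.

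We have $\|\zeta\|^2\le2\ell nK/c_1\le n^2$, so each step has length at most $1/n$. An entry of $p+x_v$ moves only when it exceeds $1/n$. Hence every $p+x_v$ remains a probability vector.

*The walk rarely aborts.* At each step,
$$\mathbb E[e^{\langle u,h\zeta\rangle}\mid\text{past}]\le e^{h^2\langle u,Qu\rangle/2}.$$
In phase $r$ we have $Q\preceq(2\ell/c_1)J_{S_r\cup S_{r+1}}$, so each node moves in at most two phases. Therefore, at any fixed time, $x$ is $(68\ell^2/c_1)$-subgaussian.

For a library frame $Z$ with $k$ columns, (6) shows that $M=\sum_iB_iZZ^\top B_i$ has norm at most $1$ and trace at most $k$. By Lemma A.1 with $t=9k\ell$, the regularity condition for $Z$ fails at a given time with probability at most $n^{-9k}$. The total probability of such a failure is at most $n^5\sum_{k\ge1}2ne^kn^{-9k}=o(1)$.

For $v\in S_{r+1}$, the entry $x_{vq}$ is zero at the start of phase $r$. By property 2, it is $34Ka/(c_1\ell)$-subgaussian at every time in that phase. Choose $a=c_1\rho^3/2176$. Then $\Pr[|x_{vq}|>\rho/2]\le2n^{-8}$ at each such time. A union bound shows that the walk aborts with probability $o(1)$.

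*Each phase rounds its level.* In phase $r$, let $\Psi=\sum_{v\in\mathcal A}(1-\|p+x_v\|^2)$, and set $\Psi=0$ after an abort. Each summand lies in $[0,1]$, and a node of $S_r$ that is no longer alive never moves again. By property 1, the next value $\Psi'$ satisfies
$$\mathbb E[\Psi'\mid\text{past}]\le(1-h^2/4)\Psi .$$
So $\mathbb E\Psi\le n^{-3}$ at the end of the phase. An alive node contributes at least $2/n^2$ to $\Psi$. Hence, with probability $1-o(1)$, the walk does not abort and every phase ends with no alive node.

*The functions $F_i$ stay small.* Let $\Phi(x)=\log\sum_i2\cosh(\eta F_i(x))$. Then $\Phi(0)\le3\ell$ and $\Phi\ge\eta\max_i|F_i|$. One step changes $F_i$ by
$$\Delta_i=2h\langle w_i,\zeta\rangle+h^2\langle\zeta,B_i\zeta\rangle .$$
Since $\|w_i\|\le3\sqrt n$, we have $|\Delta_i|\le1$. Conditionally on the past, the symmetry of $\zeta$ and property 4 give
$$\mathbb E\Delta_i=h^2\operatorname{tr}(B_iQ),\qquad\mathbb E\Delta_i^2\le4h^2\langle w_i,Qw_i\rangle+h^4n^4\le Ch^2\Lambda^2\ell^{13}.$$
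Use $\log z\le z-1$, the bound $e^t\le1+t+t^2$ for $|t|\le1$, and property 3. The expected increase of $\Phi$ in one step is at most
$$\eta h^2\operatorname{tr}(B_\alpha Q)+\eta^2\max_i\mathbb E\Delta_i^2\le h^2(\ell^{-2}+C\ell^{-1}).$$
Since $r_*Th^2=O(\ell^2)$, the final point has $\mathbb E\Phi\le C\ell$.

Each $\langle\chi_q,x\rangle$ is a martingale, so property 4 also gives $\mathbb E\sum_q\langle\chi_q,x\rangle^2\le C\ell^{12}$ at the final point. By Markov's inequality, some run does not abort, ends every phase with no alive node, and finishes at a regular point $x$ with
$$\max_i|F_i(x)|\le C\Lambda\ell^8,\qquad\max_q|\langle\chi_q,x\rangle|\le C\ell^6 .$$

*Exact class sizes.* Each $p+x_v$ is now within $2K/n$ of a standard basis vector. Round it to that vector. The resulting class sizes are within $O(\ell^6)$ of the $R_q$, so changing $O(\ell^6)$ labels gives a labelling $Y$.

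The difference $e=\bar Y-x$ satisfies $\sum_v\|J_ve\|\le C\ell^6$ and $\|e\|^2\le C\ell^6$. By (9),
$$|F_i(\bar Y)-F_i(x)|\le2\sum_v\|J_vw_i\|\,\|J_ve\|+\|e\|^2\le C\ell^{15/2}.$$
Therefore $\max_i|F_i(\bar Y)|\le C\Lambda\ell^8$. ∎
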